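# On the Geometry Recovered by Extremely Randomized Trees in Random Forest-Distance Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known guarantee relating Random Forest (RF) distances to the "true" distance is one-sided, concerns an idealization of *Extremely Randomized Trees* (ERT), and deteriorates when features are reused along a path. We determine, up to constant factors, what the Shi and RatioRF distances measure for actual ERTs, trained on $\psi$ independent objects until each leaf holds at most $m\le\psi/2$ of them. We assume a doubling data distribution and Lipschitz features that jointly determine the true distance and do not concentrate in thin slabs. We also assume *redundancy*: each pair of objects is told apart by all but a sufficiently small fraction of the features. Let $\lambda$ be the true distance between $x$ and $y$, divided by the radius of the ball around $x$ of mass $m/\psi$. For all $x$ outside a set of arbitrarily small measure $\delta$, and all $y$, the expected Shi distance is of order $\min\{1,\lambda\}$ and the expected RatioRF distance is of order $\ln(1+\lambda)/\ln(\psi/m)$. The constants depend only on $\delta$ and on the constants in the assumptions, however deep the trees are. Redundancy cannot be dropped: on the unit cube of dimension at least two, with its coordinates as features, the Shi bound fails by a power of $\psi$.

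**Keywords:** Random Forest-distances · Extremely Randomized Trees · Compactness hypothesis · Isolation Kernel

## 1 Introduction

A Random Forest [6] defines a distance: two objects are far apart when they answer the tests of its trees differently. The Shi distance [6,17] records whether they reach different leaves. The RatioRF distance [5] records the fraction of tests on their two paths on which they disagree. Both are often computed with Extremely Randomized Trees (ERT) [10,14], whose tests are drawn at random. It is not obvious why such tests should yield a meaningful distance.

Bicego and Cicalese [4] approached this question through the Compactness Hypothesis [1]. They showed that objects close in a "true" distance are, with high probability, close in both RF-distances. Their analysis does not show that distant objects stay distant. Its thresholds are uniform on $[0,1]$, so it cannot capture the adaptation to density that motivates these distances. Finally, its main bounds assume that no feature occurs twice on a path, and the extension sketched for repeated features deteriorates exponentially.

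Other results concern different trees or different properties. When features are chosen in proportion to their ranges, Mondrian forests give the Laplace kernel [2], and random cut trees have logarithmic stretch [11,12]. Random projection trees and randomly oriented k-d trees shrink their cells at a rate set by the intrinsic dimension [7,8,20]. For Isolation Kernels, Ting and colleagues gave a qualitative property: equally distant points are more similar in sparse regions than in dense ones [16,18]. For features chosen uniformly, as in ERT, recent results are negative. Cells of uniform random trees on the cube become elongated, which has been attributed to the choice of feature ignoring the shape of the cell [3].

In this paper we give matching upper and lower bounds for both distances, for the unmodified algorithm with a minimum node size. The bounds hold for a regular, true and sufficiently redundant representation (Definition 1), for all $x$ outside a set of small measure and all $y$. They show that:

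- the Shi distance is the true distance in units of the local nearest-neighbour radius, truncated at one;
- the RatioRF distance is a normalized logarithm of the same quantity, so it does not saturate at the scale of the leaves.

To our knowledge these are the first such two-sided bounds. They allow a fixed set of features to be reused any number of times. The reason is that a thin cell is thin for only a few features of a redundant representation. A uniformly chosen feature therefore tends to shorten the cell rather than flatten it. We also prove that without redundancy the bound for the Shi distance can fail.

Section 2 fixes the notation and Sect. 3 states and proves the results. Section 4 gives consequences and examples, and Sect. 5 discusses the limitations.

## 2 Background

An object $x$ is represented by real values $x_f$, for $f$ in a finite set $F$ of features. A test $(\nu,f)$ sends $x$ to the left if $x_f<\nu$, and to the right otherwise.

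An ERT is trained on a set $X$ of $\psi$ objects. Let $X_v$ be the set of training objects that reach a node $v$. If $|X_v|\le m$, then $v$ is a leaf. Otherwise $f$ is drawn uniformly from $F$, and $\nu$ is drawn uniformly between the minimum and the maximum of $f$ on $X_v$. We call the length of this interval the *range* of $f$ at $v$. The case $m=1$ is the fully grown Isolation Tree. Throughout, $1\le m\le\psi/2$ and $H=\ln(\psi/m)$.

### 2.1 RF-Distances

In one tree, let $S^{xy}$ be the set of tests on the paths of $x$ and $y$. Let $N^{xy}$ be the number of these tests that *separate* $x$ and $y$, i.e., that they answer differently. As in [4], the Shi distance is the average over the $M$ trees of $\mathbf 1\{N^{xy}>0\}$, and the RatioRF distance is the average of $N^{xy}/|S^{xy}|$.

The trees are independent, and each is trained on $\psi$ independent objects from a distribution $\mu$. We study the expectations

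$$D_{Shi}(x,y)=\Pr(N^{xy}>0),\qquad D_{RRF}(x,y)=E\left[\frac{N^{xy}}{|S^{xy}|}\right],\tag{1}$$

and return to finite forests in Sect. 4.1.

## 3 Main Result

### 3.1 Step 1: The Representation

The objects form a compact metric space $(\Omega,d^*)$ of diameter 1, where $d^*$ is the true distance. The Borel probability measure $\mu$ has full support, and $B(x,t)$ denotes a closed ball.

**Definition 1.** *Let $A,k\ge1$ and $0<b\le1$. The representation is **true** if*

- **(P1)** $\max_f|x_f-y_f|\le d^*(x,y)\le\frac{A}{|F|}\sum_f|x_f-y_f|$ *for all $x,y$.*

*It is **regular** if, for all $x$,*

- **(P2)** $\mu(B(x,2t))\le2^k\mu(B(x,t))$ *for all $t>0$;*
- **(P3)** $\mu\{z\in B(x,t):z_f\in I\}\le A\frac{|I|}{t}\,\mu(B(x,t))$ *for all $0<t\le1$, all $f$ and all intervals $I$.*

*It is **$(\theta,b)$-redundant** if*

- **(P4)** *for all $x,y$, at least $(1-\theta)|F|$ features satisfy $|x_f-y_f|\ge b\,d^*(x,y)$.*

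The first inequality of (P1) is the Compactness Hypothesis. The second is its converse, which is what Pękalska and Duin ask of a true representation [15]. Condition (P2) says that the intrinsic dimension is at most $k$, and (P3) says that no feature is locally flat. Condition (P4) has the form of the definition in [4], with the inequality reversed: the exceptional features may depend on the pair. No linearity, smoothness or convexity is assumed. Examples are given in Sect. 4.2.

We will need $\theta\le\theta_0$, where

$$\kappa=\frac1{16Ak\log_2(128A)},\qquad\theta_0=\frac{\kappa}{128(A+k)}.\tag{2}$$

Note that $\theta_0$ does not depend on $b$.

### 3.2 Step 2: The Bounds

Define

$$r(x)=\min\{t:\mu(B(x,t))\ge m/\psi\},\qquad\lambda(x,y)=\frac{d^*(x,y)}{r(x)}.\tag{3}$$

Thus $r(x)$ is the population version of the distance from $x$ to its $m$-th nearest training object.

**Theorem 1 (Shi distance).** *Assume (P1)–(P4) with $\theta\le\theta_0$, and let $0<\delta<1$. There is a constant $C_\delta$, depending only on $A,k,b,\delta$, with the following property. For all $1\le m\le\psi/2$ there is a set $\Omega_\delta$ with $\mu(\Omega_\delta)\ge1-\delta$ such that, for all $x\in\Omega_\delta$ and all $y\in\Omega$,*

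$$C_\delta^{-1}\min\{1,\lambda(x,y)\}\le D_{Shi}(x,y)\le C_\delta\min\{1,\lambda(x,y)\}.\tag{4}$$

**Theorem 2 (RatioRF distance).** *Under the same assumptions, $C_\delta$ and $\Omega_\delta$ can be chosen so that also, for all $x\in\Omega_\delta$ and all $y\in\Omega$,*

$$C_\delta^{-1}\,\frac{\ln(1+\lambda(x,y))}{\ln(\psi/m)}\le D_{RRF}(x,y)\le C_\delta\,\frac{\ln(1+\lambda(x,y))}{\ln(\psi/m)}.\tag{5}$$

The next theorem shows that redundancy is needed, and that $\theta_0$ must decay with the dimension.

**Theorem 3 (Insufficient redundancy).** *Let $m=1$ and let $\mu$ be uniform. Consider either of the following cases.*

*(a) $\Omega=[0,1]^k$ with $k\ge2$, with the $\ell_\infty$ distance and the coordinates as features.*

*(b) $\Omega$ is a Euclidean ball in $\mathbb R^k$ with $k\ge12$, with a suitable $(7/k,b)$-redundant set of linear features.*

*In both cases (P1)–(P3) hold with $A=4k$, and $r(x)$ is of order $\psi^{-1/k}$. Nevertheless there is $\gamma>1/k$ such that, as $\psi\to\infty$, every $x$ outside a set of measure $o(1)$ has some $y\ne x$ with*

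$$D_{Shi}(x,y)\ge\psi^{\gamma}d^*(x,y).$$

*In case (a), any $\gamma<2\ln\big(1+(\sqrt e-1)/k\big)$ can be used.*

### 3.3 The Proofs

The upper bounds rest on three facts. Nodes shrink at a steady rate (Lemma 1). A small ball is rarely cut before its node has shrunk to a comparable size (Lemma 3). Once cut, the ball breaks into few pieces (Lemma 4). The lower bounds also use the fact that most objects are surrounded by data at most scales (Lemmas 5 and 6).

Until the proof of Theorem 3 we assume (P1)–(P4) with $\theta\le\theta_0$. The letters $c,C$ denote positive constants that depend only on $A,k,b$ and may change from line to line.

By (P3), the training objects almost surely have distinct values on every feature. By (P2) and (P3), for $s\le t$,

$$\frac{t}{2As}\le\frac{\mu(B(x,t))}{\mu(B(x,s))}\le\Big(\frac{2t}{s}\Big)^k,\tag{6}$$

where the left inequality requires $t\le1$. The function $r$ is 1-Lipschitz, and

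$$\frac m\psi\le\mu(B(x,r(x)))\le2^k\frac m\psi,\qquad\frac{e^{-H}}{2A}\le r(x)\le\min\{1,2e^{-H/k}\}.\tag{7}$$

We will also use an elementary fact. If $\nu$ is uniform on an interval containing a point at distance $w$ from $a$, then

$$\Pr(|\nu-a|\le\epsilon)\le2\epsilon/w.\tag{8}$$

**The size of a node.** The first lemma turns the covering argument of Dasgupta and Freund [7] into a potential that decreases at every step.

**Lemma 1.** *There is a function $Y$ on finite sets $T\subset\Omega$, monotone under inclusion, with $\operatorname{diam}T\le Y(T)\le4\operatorname{diam}T$ and the following property. If a random ERT test splits $T$ into $T'$ and $T''$, then for $0<\beta\le1$,*

$$E\max\{Y(T'),Y(T'')\}^\beta\le(1-\beta\kappa)Y(T)^\beta.$$

*Proof.* For each integer $i$, take a maximal set of centres at mutual distances greater than $2^i/(16A)$. Assign each object to a nearest centre. This partitions $\Omega$ into parts of diameter at most $2^i/(8A)$.

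A set of diameter at most $2^i$ meets at most $(128A)^k$ parts. Indeed, the balls of radius $2^i/(32A)$ around their centres are disjoint and lie within distance $2^{i+1}$ of each of these centres, so we may apply (6) to the lightest ball.

Let $p=2k\log_2(128A)$, so that $\kappa=1/(8Ap)$. Suppose $2^{i-1}<\operatorname{diam}T\le2^i$. Let $n$ be the number of unordered pairs of level-$i$ parts that contain objects $z,z'\in T$, one in each, with $d^*(z,z')>2^{i-1}$. Then $1\le n\le2^{p-1}$. Put $Y(T)=2^in^{1/p}$, and put $Y=0$ on singletons. Monotonicity and the comparison with the diameter follow.

Consider one of the $n$ pairs. A threshold between $z_f$ and $z'_f$, at distance more than $2^i/(8A)$ from both, separates the two parts completely. Every range is at most $2^i$, so by (P1) this has probability at least

$$\frac1{|F|}\sum_f\frac{|z_f-z'_f|-2^i/(4A)}{2^i}\ge\frac1{4A}.$$

Let $n'$ be the number of pairs not separated in this way. A child of level $i$ has $Y^p\le2^{ip}n'$, and a child of lower level has $Y^p\le2^{ip}/2$. So both children have $Y^p\le2^{ip}(n+n')/2$. This bound has expectation at most $(1-\frac1{8A})Y(T)^p$, and Jensen's inequality gives the claim. □

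Write $Y(v)=Y(X_v)$. Follow a fixed object from a node $v$ downwards, and sum over the internal nodes $w$ that it visits. Then

$$E\sum_wY(w)^\beta\le\frac{Y(v)^\beta}{\beta\kappa},\qquad E\sum_{w:\,Y(w)\ge t}Y(w)^{-1/4}\le Ct^{-1/4}.\tag{9}$$

The first bound is a geometric series. Applied with $\beta=1$ from the first node with $Y\le2t$, it shows that on average at most $2/\kappa$ of these nodes have $Y\in[t,2t]$. Summing over $t,2t,4t,\dots$ gives the second bound.

**The training set.** Fix $o\in\Omega$ and write $r=r(o)$. Call a radius $s\ge r$ *admissible* if the following two conditions hold:

- $B(o,s)$ contains more than $m$ training objects;
- for every $t\in[s,1]$, every feature has range at least $t/(8A)$ on $\{z\in X:d^*(z,o)<t\}$.

Every $s>1$ is admissible.

For $t\ge r$, let $g$ be the smallest range of $f$ on any $m+1$ training objects in $B(o,t)$, with $g=\infty$ if there are not that many. Put $G_f(t)=\max\{1,t/g\}$. At an internal node $v$ with $X_v\subset B(o,t)$, both the range of $f$ and $Y(v)$ are at least $t/G_f(t)$.

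**Lemma 2.** *Let $s,t\ge r$, $u\ge1$ and $f\in F$.*

*(a) $\Pr(s\text{ is not admissible})\le Ce^{-cs/r}$.*

*(b) $\Pr(G_f(t)>u)\le C(t/r)^{2k}/u$.*

*(c) Suppose $X_v\subset B(o,t)$. Given $X$ and the tests above $v$, the number $\ell$ of tests that a fixed object meets from $v$ onwards satisfies $\Pr(\ell>n)\le8(1-\kappa)^nG_f(t)$. Hence $E\ell\le C(1+\ln G_f(t))$.*

*Proof.* (a) Assume $s\le1$. The number of training objects in $B(o,s)$ is binomial, with mean at least $ms/(2Ar)$. The Chernoff bound handles the first condition when $s\ge4Ar$, and for smaller $s$ the claim is trivial.

For the second condition, let $t'=2^is\le1$. Cover $B(o,t'/2)$ by $C$ balls of radius $t'/(16A)$ centred in it. By (6) and (7), each has mass at least $ct'/(r\psi)$. So all of them meet $X$, except with probability $Ce^{-ct'/r}$.

By (P3), every feature has range at least $t'/(2A)$ on $B(o,t'/2)$. If all the balls meet $X$, it therefore has range at least $t'/(4A)$ on $X\cap B(o,5t'/8)$. This proves the condition for $t\in[t',2t')$. Now sum over $i\ge0$.

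(b) There are at most $3u$ intervals of length $2t/u$ such that every set of values of $f$ on $B(o,t)$ with range at most $t/u$ lies in one of them. The number $N$ of training objects of $B(o,t)$ with value in one such interval is binomial, with mean at most $Cm(t/r)^k/u$. This follows from (P3), (6) and (7), using (P3) at radius 1 if $t>1$. Hence

$$\Pr(N>m)\le\frac{E[N(N-1)]}{m(m+1)}\le C(t/r)^{2k}/u^2,$$

and a union bound gives the claim.

(c) If $\ell>n$, the node reached after $n$ steps is internal, so it has $Y\ge t/G_f(t)$. Apply Lemma 1 and Markov's inequality, using $Y(v)\le8t$. □

**The first cut through a ball.** Fix $X$ and an admissible $s$. We say that a test $(\nu,f)$ *hits* if $|\nu-o_f|\le s$. Until a test on the path of $o$ hits, all objects of $B(o,s)$ follow that path, so the current node is internal. Hence the path has a first node $v^*$ whose test hits. Let $j^*$ be its depth, and put $\zeta=1+H/(1+j^*)$.

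**Lemma 3.** *For $L\ge1$,*

$$\Pr(Y(v^*)\ge Ls\mid X)\le CL^{-1/2},\qquad E[\zeta^4\mid X]\le C(s/r)^{1/2}.$$

*Proof.* Suppose first that $s<1$. Let $(\nu_j,f_j)$ and $Y_j$ be the test and the size at depth $j$ on the path of $o$. Put

$$\rho_0=1,\qquad\rho_{j+1}=\min\{\rho_j,|\nu_j-o_{f_j}|\}.$$

For $j\le j^*$ we have $\rho_j>s$, and the node at depth $j$ contains every training object at distance less than $\rho_j$ from $o$. By admissibility, *every* feature has range at least $\rho_j/(8A)$ there. By (P4), applied to a diametral pair, *all but a fraction $\theta$* of the features have range at least $bY_j/4$. So, given the past,

$$\Pr(|\nu_j-o_{f_j}|\le u)\le\frac{u\,q_j}{\rho_j},\qquad q_j=\min\Big\{16A,\ 16A\theta+\frac{8\rho_j}{bY_j}\Big\}.\tag{10}$$

Integrating against $\frac12u^{-3/2}du$ over $(0,\rho_j)$ gives

$$E\big[\rho_{j+1}^{-1/2}-\rho_j^{-1/2}\big]\le q_j\rho_j^{-1/2}.\tag{11}$$

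Consider $U_j=Y_j^{1/4}\rho_j^{-1/2}$. Since $Y_{j+1}\le Y_j$,

$$U_{j+1}\le Y_{j+1}^{1/4}\rho_j^{-1/2}+Y_j^{1/4}\big(\rho_{j+1}^{-1/2}-\rho_j^{-1/2}\big).$$

By (2), $16A\theta\le\kappa/8$. Using $\min\{a,a'\}\le\sqrt{aa'}$, we get $q_j\le\kappa/8+C(\rho_j/Y_j)^{1/2}$. Lemma 1 and (11) now give, conditionally on the past,

$$E\,U_{j+1}\le(1-\kappa/8)U_j+CY_j^{-1/4}.\tag{12}$$

We may assume $Ls\le4$, because $Y\le4$. Let $\mathcal E_j$ be the event that $j\le j^*$ and $Y_j\ge Ls$. These events decrease with $j$, and $\mathcal E_j$ is determined before test $j$ is drawn. Summing (12) over them and using (9),

$$\sum_jE[U_j;\mathcal E_j]\le C\big(U_0+(Ls)^{-1/4}\big)\le C(Ls)^{-1/4}.$$

On $\mathcal E_j$, test $j$ hits with probability at most

$$16As/\rho_j\le16A(s/\rho_j)^{1/2}\le16As^{1/2}(Ls)^{-1/4}U_j.$$

Summing over $j$ proves the first claim. For $s\ge1$ that claim is trivial, again because $Y\le4$.

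For the second claim, note that $j^*<h$ implies $\rho_{\min\{h,j^*+1\}}\le s$. By (11) and Markov's inequality,

$$\Pr(j^*<h\mid X)\le\sqrt s\,(1+16A)^h,$$

and this also holds trivially for $s\ge1$. Take $h=\lfloor H/(4k\ln(1+16A))\rfloor$. By (7), the bound is at most $\sqrt{2s/r}\,e^{-H/(4k)}$. Finally, $\zeta\le C$ when $j^*\ge h$, and $\zeta\le1+H$ always. □

**All the cuts through a ball.** Now let $s$ be the smallest admissible radius among $4r,8r,16r,\dots$. By Lemma 2(a), $s/r$ has an exponential tail, so Lemma 3 gives $E\zeta^4\le C$.

Call the root *active*. If the test at an active node hits, both its children are active. Otherwise only the child on the side of $o$ is active. Objects of $B(o,s)$ visit only active nodes.

Let $\mathcal H$ be the set of active nodes whose test hits. It consists of $v^*$ and some of its descendants. For an internal node $v$, let $R_v$ be the range of the feature tested there, and put $\omega_v=1+\ln^+(r/R_v)$.

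**Lemma 4.** $E\big[\zeta\sum_{v\in\mathcal H}\omega_v\big]\le C$.

*Proof.* We first treat $v^*$. If $s\le1$, admissibility gives $\omega_{v^*}\le C$. If $s>1$, then $v^*$ is the root. Applying (P3) to two training objects gives $\Pr(R_{\rm root}\le u)\le2Au$, so $E\omega_{\rm root}^2\le C$. By Cauchy–Schwarz, $E[\zeta\omega_{v^*}]\le C$.

Let $W$ be the sum of $\omega_v$ over all active internal nodes strictly below $v^*$. It suffices to show $E[\zeta W]\le C$.

Let $t^*$ be the smallest of the radii $t_i=2^ir$, $i\ge0$, with $X_{v^*}\subset B(o,t_i)$. If $t^*=t_i>4s$, then $Y(v^*)\ge t_i/4$. So $\Pr(t^*=t_i\mid X)\le C(s/t_i)^{1/2}$ for every $i$, by Lemma 3. Hölder's inequality then gives

$$E[\zeta\,\mathbf 1\{t^*=t_i\}\mid X]\le C(s/r)^{1/2}\,2^{-3i/8}.\tag{13}$$

Condition on $X$ and on the tests down to and including the one at $v^*$. Put

$$\eta=\frac1{16k},\qquad\Gamma(t)=\frac1{|F|}\sum_fG_f(t)^{2\eta}.$$

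If feature $f$ is drawn at an internal node $v$ below $v^*$, then

$$\omega_v\le CG_f(t^*)^\eta\le CG_f(t^*)^{2\eta}\,(Y(v)/t^*)^\eta.$$

So, given the tests above $v$, the expectation of $\omega_v$ is at most $C\,\Gamma(t^*)(Y(v)/t^*)^\eta$. We must therefore bound the expected sum of $Y(v)^\eta$ over the active internal nodes below $v^*$. Let $Q=8/(b\eta\kappa)$, and call $v$ *far* if $X_v\not\subset B(o,Qs)$.

*Far nodes.* Apply (P4) to $o$ and an object of $X_v$ outside $B(o,Qs)$. By (8) and (2), the test at $v$ hits with probability at most $\theta+2/(bQ)\le\eta\kappa/2$. A second active child arises only from a hit. So by Lemma 1, the sum of $Y^\eta$ over the active children has expectation at most $(1-\eta\kappa/2)Y(v)^\eta$. Ancestors of far nodes are far, so the far nodes contribute at most $CY(v^*)^\eta$ in expectation.

*Other nodes.* Each of the remaining internal nodes contains more than $m$ of the $N=|X\cap B(o,Qs)|$ training objects near $o$. Sum (9) along the paths of these objects and divide by $m$. These nodes contribute at most $C(N/m)Y(v^*)^\eta$ in expectation.

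Since $Y(v^*)\le8t^*$, the conditional expectation of $W$ is at most $C(1+N/m)\Gamma(t^*)$. By (13) and Cauchy–Schwarz,

$$E[\zeta W]\le C\,\big\|(s/r)^{1/2}(1+N/m)\big\|_2\sum_{i\ge0}2^{-3i/8}\,\|\Gamma(t_i)\|_2.$$

The binomial variable $|X\cap B(o,Q2^lr)|$ has $L^4$ norm at most $Cm2^{kl}$, and $\Pr(s=2^lr)\le Ce^{-c2^l}$. Summing over $l$, with Cauchy–Schwarz, shows that the first norm is at most $C$. Lemma 2(b) gives $\|\Gamma(t_i)\|_2\le C(2^{2ki})^{2\eta}=C2^{i/4}$, so the series converges. □

*Proof (Theorems 1 and 2, upper bounds).* **Pairs with $\lambda\le1$.** Keep the notation of Lemma 4. Let $x\in B(o,r)$ and $\epsilon=d^*(x,y)\le2r$.

A test $(\nu_v,f_v)$ of $S^{xy}$ that separates $x$ and $y$ satisfies $|\nu_v-x_{f_v}|\le\epsilon$, and its node belongs to $\mathcal H$. Moreover $|S^{xy}|\ge1+\operatorname{depth}(v)$. Put $\zeta_v=1+H/(1+\operatorname{depth}(v))$, so that $\zeta_v\le\zeta$ on $\mathcal H$. Then

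$$D_{Shi}(x,y)+H\,D_{RRF}(x,y)\le E\sum_{v\in\mathcal H}\zeta_v\,\mathbf 1\{|\nu_v-x_{f_v}|\le\epsilon\}.$$

Condition on the past, on the feature $f=f_v$ and on the event that the test hits. Then $\nu_v$ is uniform on the intersection $J_v$ of its original interval with $[o_f-s,o_f+s]$. Put

$$w_v(x)=\max\Big\{\max_{a\in J_v}|a-x_f|,\ \tfrac12\min\{r,R_v\}\Big\}.$$

If $J_v$ comes within $\epsilon$ of $x_f$, it comes within $3r$ of $o_f$. Since $s\ge4r$, it then has length at least $\min\{r,R_v\}$, so the first term attains the maximum. In all cases, (8) bounds the conditional probability of $|\nu_v-x_f|\le\epsilon$ by $2\epsilon/w_v(x)$. Hence

$$D_{Shi}(x,y)+H\,D_{RRF}(x,y)\le K_o(x)\,\frac\epsilon r,\qquad K_o(x)=2r\,E\sum_{v\in\mathcal H}\frac{\zeta_v}{w_v(x)}.$$

The function $K_o$ does not depend on $y$. Applying (P3) to dyadic intervals around a point of $J_v$ gives

$$\int_{B(o,r)}\frac{d\mu(x)}{w_v(x)}\le C\,\omega_v\,\frac{\mu(B(o,r))}r.$$

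By Lemma 4, $\int_{B(o,r)}K_o\,d\mu\le C\mu(B(o,r))$.

By the Vitali covering lemma, we can choose centres $o$ such that the balls $B(o,r(o)/10)$ are disjoint and the balls $B(o,r(o)/2)$ cover $\Omega$. By (6), the sum of $\mu(B(o,r(o)))$ over these centres is at most $C$. For each $x$ pick a covering ball that contains it, and put $K(x)=\frac32K_o(x)$. Since $r(x)\le\frac32r(o)$,

$$D_{Shi}(x,y)+H\,D_{RRF}(x,y)\le K(x)\,\lambda(x,y)\quad\text{whenever }\lambda(x,y)\le1.$$

Also $\int K\,d\mu\le C$, so $K\le C/\delta$ outside a set of measure $\delta/2$. This proves both upper bounds for $\lambda\le1$.

**Pairs with $\lambda\ge1$.** The bound for $D_{Shi}$ is trivial. For RatioRF take $o=x$. In the setting of Lemma 4 we have $|S^{xy}|\ge1+j^*$, so $\|1/|S^{xy}|\|_2\le\|\zeta\|_2/H\le C/H$.

To bound $N^{xy}$, let $\epsilon=d^*(x,y)$ and $u,w\ge1$, and now take $s=u\epsilon$. By Lemmas 2(a) and 3, except with probability $Cu^{-1/2}$, this $s$ is admissible and $X_{v^*}\subset B(x,2u^2\epsilon)$. No test above $v^*$ separates $x$ and $y$. So Lemma 2(b,c) gives

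$$\Pr(N^{xy}>2n)\le Cu^{-1/2}+C(u^2\lambda)^{2k}/w+16(1-\kappa)^nw.$$

With $w=e^{\kappa n/2}$ and $u=w^{1/(8k)}$, this is at most $C\lambda^{2k}e^{-cn}$. Hence $\|N^{xy}\|_2\le C\ln(1+\lambda)$. Cauchy–Schwarz gives the upper bound in (5) for these pairs, for every $x$. □

**Exposed objects.** An object that is extreme for most features can lie outside the intervals from which thresholds are drawn. We show that this is rare, using the standard iteration for porous sets.

Fix $0<\sigma\le1/4$. A feature $f$ is *two-sided* at $(x,t)$ if $B(x,t)$ contains objects $z,z'$ with $z_f>x_f+\sigma t$ and $z'_f<x_f-\sigma t$. The object $x$ is *exposed* at scale $t$ if more than a fraction $1/(2A)$ of the features are not two-sided at $(x,t)$. The *scales of $x$* are the integer powers of $\sigma$ in $[r(x),1]$, listed in increasing order as $t_0<t_1<\dots<t_j=1$.

**Lemma 5.** *If $\sigma$ is small enough in terms of $A,k,\delta$, then every $x$ outside a set of measure $\delta/2$ has the following property. For each $1\le n\le j+1$, it is exposed at fewer than half of its first $n$ scales.*

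*Proof.* The constants in this proof do not depend on $\sigma$. Write $Z^t=\{z:d^*(z,Z)<t\}$. We claim that if all objects of $Z$ are exposed at scale $t\le1$, then

$$\mu(Z^{\sigma t})\le C\sigma\,\mu(Z^t).\tag{14}$$

Take a maximal subset of $Z$ with mutual distances greater than $t/4$, and consider the balls $B$ of radius $t/2$ around its points. By (6), their measures sum to at most $C\mu(Z^t)$.

Let $x'$ be within $\sigma t$ of some $x\in Z$. One of these balls $B$ contains both $x$ and $x'$, and $B\subset B(x,t)$. So for more than a fraction $1/(2A)$ of the features, $x'_f$ is within $2\sigma t$ of the maximum or the minimum of $f$ on $B$. By (P3) and Markov's inequality, such objects $x'$ occupy at most a fraction $16A^2\sigma$ of $B$. This proves (14).

Fix $n$ and a set $I\subset\{0,\dots,n-1\}$ with $|I|\ge n/2$. For $j\ge n-1$, let $Z_j$ be the set of objects with $\sigma^{j+1}<r(x)\le\sigma^j$ that are exposed at $t_i=\sigma^{j-i}$ for all $i\in I$. Iterating (14) gives

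$$\mu(Z_j)\le(C\sigma)^{|I|}\mu(Z_j^{T}),\qquad T=\sigma^{j-n+1}.$$

Suppose $z\in Z_j^T$, and let $x\in Z_j$ be within $T$ of $z$. Then $r(z)\le2T$. If $r(z)\le T$, then (6) and (7) give

$$\frac m\psi\le2A\frac{r(z)}T\mu(B(x,2T))\le C\frac{r(z)}T\sigma^{-nk}\frac m\psi.$$

So in all cases $r(z)/2\le T\le C\sigma^{-nk}r(z)$. Each $z$ therefore belongs to $Z_j^T$ for at most $Cn$ values of $j$.

Summing over $j$, $I$ and $n$, the exceptional set has measure at most $\sum_{n\ge1}Cn2^n(C\sigma)^{n/2}$. This tends to zero with $\sigma$. □

We fix such a $\sigma$. From now on, constants may also depend on $\delta$.

**Lemma 6.** *Suppose $x$ is not exposed at a scale $t\in[r(x),1]$, and let $\epsilon=d^*(x,y)>0$. There is an event $\mathcal S_t$ on which some node $v$ on the path of $x$, with $\sigma t\le Y(v)\le Ct$, separates $x$ and $y$, and such that*

$$\Pr(\mathcal S_t)\ge c\min\{1,\epsilon/t\},\qquad E\big[\mathbf 1_{\mathcal S_t}/|S^{xy}|\big]\ge\frac cH\min\{1,\epsilon/t\}.$$

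*Proof.* For a two-sided feature $f$, with witnesses $z,z'$, let $\mathcal A_f$ be the event that both $B(z,\sigma t/2)$ and $B(z',\sigma t/2)$ meet $X$. Each ball has mass at least $c/\psi$. Using one half of the training set for each ball, we get $\Pr(\mathcal A_f)\ge\pi$ for a constant $\pi>0$.

Take $o=x$, a fixed feature $f_0$, and a large constant $L\ge2$. Let $v$ be the first node on the path of $x$ with $Y(v)\le L^2t$. Let $\mathcal G$ be the event that:

- $v$ exists, is internal and contains $X\cap B(x,Lt)$;
- $v$ has depth at most $LH$;
- $G_{f_0}(1)\le e^{LH}$.

By Lemmas 2(a) and 3 with $s=Lt$, the first condition fails with probability at most $CL^{-1/2}$. By Lemma 2(b,c) and (7), the path of $x$ has expected length at most $CH$. So the other two conditions fail with probability at most $C/L+Ce^{(2k-L)H}$. Choose $L$ so that $\Pr(\mathcal G)\ge1-\pi/2$. Note that $\mathcal G$ is determined before the test at $v$ is drawn.

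On $\mathcal G\cap\mathcal A_f$, the interval of $f$ at $v$ contains $[x_f-\sigma t/2,\,x_f+\sigma t/2]$ and has length at most $L^2t$. In particular $Y(v)\ge\sigma t$. If $f$ is drawn, the test separates $x$ and $y$ with probability at least

$$\frac{\min\{|x_f-y_f|,\sigma t/2\}}{L^2t}\ge c\,\frac{|x_f-y_f|}\epsilon\min\{1,\epsilon/t\}.$$

By (P1), and since $x$ is not exposed, the two-sided features contribute at least $\epsilon/A-\epsilon/(2A)$ to $\frac1{|F|}\sum_f|x_f-y_f|$.

Let $\mathcal S_t$ be the event that $\mathcal G$ holds, $Y(v)\ge\sigma t$, and the test at $v$ separates $x$ and $y$. Averaging over $f$ proves the first bound.

Now condition on $X$ and on the tests on the path of $x$ down to and including $v$. On $\mathcal S_t$, each of $x$ and $y$ enters an unexplored subtree at depth at most $LH+1$. By Lemma 2(c), the conditional expectation of $|S^{xy}|$ is at most $CH$. Jensen's inequality gives the second bound. □

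*Proof (Theorems 1 and 2, lower bounds).* Let $\Omega_\delta$ be the complement of the exceptional sets of Lemma 5 and of the upper bounds. Take $x\in\Omega_\delta$ and $\epsilon=d^*(x,y)>0$.

By the case $n=1$ of Lemma 5, $x$ is not exposed at $t_0<r(x)/\sigma$. On $\mathcal S_{t_0}$ the two objects reach different leaves. So Lemma 6 gives the lower bound in (4).

A given node satisfies $\sigma t_i\le Y(v)\le Ct_i$ for at most $C$ values of $i$. Hence $N^{xy}\ge c\sum_i\mathbf 1_{\mathcal S_{t_i}}$, where the sum runs over the scales at which $x$ is not exposed. Therefore

$$D_{RRF}(x,y)\ge\frac cH\sum_i\min\{1,\epsilon/t_i\}.$$

If $\epsilon<t_0$, the first term is at least $\sigma\lambda\ge\sigma\ln(1+\lambda)$. Otherwise let $n\ge1$ be the number of scales of $x$ that are at most $\epsilon$. By Lemma 5 the sum is at least $n/2$, while $\lambda<\sigma^{-n-1}$. This proves the lower bound in (5). □

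*Proof (Theorem 3).* **(a)** Conditions (P1)–(P3) and the order of $r(x)$ are immediate. Put $\gamma_k=2\ln(1+(\sqrt e-1)/k)$. By strict concavity of the logarithm, $\gamma_k>1/k$.

Consider an *ideal path* of $x$, independent of $X$. It starts from the cube, repeatedly cuts a uniformly chosen side of the current box at a uniform point, and keeps the part containing $x$. Suppose that in a sequence of such cuts both parts always meet $X$. Then the ERT path of $x$ produces the same sequence with at least the same density, since its thresholds are drawn from subintervals of the sides. So it suffices to bound from below the probability that the ideal path separates $x$ and $y$ with all parts meeting $X$.

Fix a small $\alpha>0$ and a much smaller $\beta>0$, and put $n=\lfloor(2-\alpha)\ln\psi\rfloor$. Generate the first $n$ steps from $k$ independent one-dimensional sequences of cuts, one per coordinate, and an independent sequence of features.

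If $x$ is uniform, it stays uniform in its interval, and the retained fractions $\xi$ are independent with density $2\xi$. Thus $E\ln\xi=-1/2$. By the law of large numbers and a union bound, the following hold with probability $1-o(1)$, for all coordinates $f$ and all $i\le n$:

- after $i$ cuts on $f$, the side has length within a factor $e^{\beta n}$ of $e^{-i/2}$;
- the fraction discarded by the $i$-th cut is at least $e^{-\beta n}$;
- after $i$ cuts, the relative distance of $x_f$ from both ends of the side is at least $e^{-\beta n}$.

For all $x$ outside a set of measure $o(1)$, this event has probability at least $1/2$ given $x$. It is independent of the sequence of features.

Take $y=x+\psi^{-2}e_1$, and let $n_1$ be the number of the first $n$ steps that use the first feature. On the above event, a fresh step $n+1$ separates $x$ and $y$ with probability at least $k^{-1}\psi^{-2}e^{n_1/2-\beta n}$. When it does, all the parts produced have volume at least

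$$\tfrac12e^{-n/2-(k+1)\beta n}\ge\psi^{-1+\alpha/4},$$

so they all meet $X$ with probability $1-o(1)$. Since $Ee^{n_1/2}=e^{\gamma_kn/2}$, for large $\psi$ we get

$$D_{Shi}(x,y)\ge\frac1{4k}\,e^{(\gamma_k/2-\beta)n}\,d^*(x,y).$$

Taking $\alpha$ and $\beta$ small gives any $\gamma<\gamma_k$.

**(b)** Take $6k$ copies of the first coordinate, together with the projections on $k-6$ random orthonormal bases, so that $|F|=k^2$. The proof of Proposition 1 below gives (P1)–(P3) with $A=4k$, and (P4) with at most $7k$ exceptional features.

Let $h=\lfloor\frac12\log_2\psi\rfloor$ and $y=x+e_1/\psi$. Boxes in $\mathbb R^F$ have finite VC dimension. Apply the $\varepsilon$-net theorem [13] to both halves of $X$. With probability $1-o(1)$, every box containing at most one training object has mass $O(\ln\psi/\psi)$.

The tree truncated at depth $h$ has at most $\sqrt\psi$ leaves. For each, the objects lying below or above the interval of the first coordinate form two boxes without training objects. The top $1/\psi$ of that interval has mass $O(1/\psi)$ by (P3). So for $x\sim\mu$, with probability $1-o(1)$, the path of $x$ has an internal node at depth $h$ whose interval for the first coordinate contains $[x_1,y_1]$.

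Each cut on this coordinate multiplies its range by at most $3/4$ in expectation. The expected range at depth $h$ is therefore at most $(1-\frac3{2k})^h=o(\psi^{-1.08/k})$. So for all $x$ outside a set of measure $o(1)$, we have $y\in\Omega$, and with probability at least $1/2$ the node just described exists and has range at most $\psi^{-1.08/k}$. Its test then separates $x$ and $y$ with probability at least $\frac6k\psi^{1.08/k}d^*(x,y)$. Any $\gamma<1.08/k$ can be used. □

## 4 Understanding the Bounds

### 4.1 The Number of Trees M

**Corollary 1.** *Under the assumptions of Theorem 1, fix $n\ge2$ objects of $\Omega_\delta$ and numbers $\lambda_0,P\in(0,1]$. Let*

$$M\ge C\lambda_0^{-1}\ln(n/P)\ \text{ for Shi},\qquad M\ge C\lambda_0^{-1}\ln(\psi/m)\ln(n/P)\ \text{ for RatioRF},$$

*where $C$ depends only on $A,k,b,\delta$. With probability at least $1-P$, the distance computed with $M$ trees satisfies (4), respectively (5), with $2C_\delta$ in place of $C_\delta$, for all pairs of these objects with $\lambda\ge\lambda_0$.*

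*Proof.* The values given by the trees are independent and lie in $[0,1]$. Their means are at least $c\lambda_0$ and $c\lambda_0/H$, respectively. Apply the multiplicative Chernoff bound and a union bound over the pairs. □

### 4.2 The Number of Features

On a Euclidean ball, polynomially many features in the intrinsic dimension are enough, regardless of $\psi$.

**Proposition 1.** *Let $\Omega$ be a Euclidean ball of diameter 1 in $\mathbb R^k$, $k\ge2$, with uniform $\mu$. Let the features be either*

*(i) the projections on the vectors of independent, uniformly random orthonormal bases, or*

*(ii) the distances to the vertices of independently and uniformly rotated regular simplices inscribed in $\Omega$.*

*Almost surely, (P1)–(P4) hold with $A=4k$, $\theta=k/|F|$ and some $b>0$. In particular $\theta\le\theta_0$ when $|F|\ge C_0k^4\ln k$, for an absolute constant $C_0$.*

*Proof.* Convexity gives (P2). For $t\le1$, the convex set $B(x,t)$ contains a Euclidean ball of radius $t/2$. Its surface area is therefore at most $2k/t$ times its volume. Each feature is convex, so its level sets inside $B(x,t)$ have at most that area. The gradient has norm one almost everywhere, and the coarea formula gives (P3). All features are 1-Lipschitz.

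In case (i), each basis satisfies $\frac1k\sum_f|x_f-y_f|\ge d^*(x,y)/k$, which gives (P1). Almost surely any $k$ of the vectors are linearly independent. So every direction is orthogonal to fewer than $k$ of them, and compactness of the sphere gives $b>0$.

In case (ii), let $\Pi$ be the hyperplane bisecting $x$ and $y$, and let $a$ be the vertex defining $f$. Then

$$|x_f-y_f|=\frac{|x_f^2-y_f^2|}{x_f+y_f}\ge d^*(x,y)\operatorname{dist}(a,\Pi).$$

The mean squared distance from $\Pi$ of the vertices of each simplex is at least $1/(4k)$. Each distance is at most 1, so the mean distance is also at least $1/(4k)$. This gives (P1). Almost surely no hyperplane contains $k+1$ vertices, and compactness again gives $b>0$. □

Case (ii) is the dissimilarity representation of [15]. In both cases $\mu$ may be replaced by any density whose maximum on $B(x,2t)$ is at most a constant times its mean on $B(x,t)$, such as a positive power of the distance to the centre. This changes the constants in (P2) and (P3), but not $\theta$.

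What matters is redundancy rather than the number of features. Repeating all the coordinates of the cube equally often leaves the trees unchanged, so Theorem 3(a) still applies.

### 4.3 What the Two Distances Measure

Suppose that $\mu$ has a roughly constant density $p(x)$ near $x$ on a $k$-dimensional domain. Then $r(x)$ is of order $(m/(\psi p(x)))^{1/k}$. For close pairs, Theorem 1 says that $D_{Shi}$ is of order

$$\big(\psi\,p(x)/m\big)^{1/k}\,d^*(x,y).$$

This gives the density adaptation described in [16,18] a precise exponent, for trees and up to constant factors.

For $\lambda\ge1$, the Shi distance is of constant order, whereas RatioRF keeps growing. By (6) and (7), $\ln(1+\lambda)$ is then comparable to $\ln\big(1+\frac\psi m\mu(B(x,d^*(x,y)))\big)$. Hence, for $m=1$ and under the assumptions of Theorem 2, RatioRF is of order

$$\frac{\ln\big(1+\text{expected number of training objects within }d^*(x,y)\text{ of }x\big)}{\ln\psi}.$$

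So RatioRF measures the logarithm of the neighbour rank. This connects it with mass-based dissimilarities [19], and it is a possible explanation of its empirical advantage over the Shi distance [5].

## 5 Discussion and Final Remarks

For a regular, true and sufficiently redundant representation, random tests recover the true distance in the local units of the data, up to constant factors and outside a small set of base points. Reusing features does no harm in this setting. The loss observed in [4, Sect. 5] does occur on the cube, where it is related to the anomalous cost of partial match queries in randomized k-d trees [9]. Theorems 1 and 3 together show that it comes from a lack of redundancy.

The results have the following limitations.

- **Exceptional objects.** Some exceptional set is needed. On $[0,1]$ with one feature and fixed $\psi$, we have $D_{Shi}(0,\epsilon)=o(\epsilon)$, since thresholds never fall below the smallest training object.
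- **Lipschitz features.** Unlike [4], we require the compactness inequality for every feature. Pure noise features are not covered, and neither are discrete features, which violate (P3).
- **Stopping rule.** Our trees stop by node size. The upper bound of Theorem 1 remains valid under an additional depth limit, because truncation only merges leaves. We do not claim the other bounds in that case.
- **Constants.** They are not optimized and may grow rapidly with $k$ and $1/b$. For $A$ of order $k$, Theorem 1 holds when $\theta$ is below a constant times $1/(k^3\ln k)$, and it can fail at $\theta=7/k$. The exact threshold remains open.
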